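# How Much Can One Constant Transfer? The Sharp Limit of Constant Boosting in Operational Data Analytics

Claude

*Autonomous unpublished manuscript*

**Abstract:** A simple way to learn from related systems is to keep a candidate solution for the focal system and let the related data choose one multiplier for it. The transfer-learning, scaled cross-learning and constant-boosting co-learning solutions of Feng, Li and Shanthikumar (2026) all have this form. We determine how far this design can be improved by changing the candidate. We consider a newsvendor with $n$ observations and a fixed critical ratio $\tau$. Candidates are homogeneous statistics chosen before the demand shape is known. Performance is expected regret relative to the optimal mismatch cost, in the worst case over demands with a positive density and finite variance. With the sample average as candidate, even the best multiplier leaves a regret of exactly $\max\{\tau/(1-\tau),(1-\tau)/\tau\}$ for every $n$. With the best possible candidate, the regret as $n\to\infty$ is
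$$\frac{1+o(1)}{2\sqrt{\tau(1-\tau)\,n\ln n}}.$$
Unlimited related data therefore improve on the stand-alone rate $n^{-1/2}$ by a factor of order $\sqrt{\ln n}$ and no more. An explicit candidate, built from pairs of order statistics, attains this limit once a related system of the same shape supplies $N\gg n\ln n$ observations. The barrier is specific to a single candidate. If knowledge of the shape may also be used to choose between two fixed candidates, the regret falls to $O(\ln n/n)$.

**Keywords:** Operational Data Analytics; Constant Boosting; Transfer Learning; Newsvendor; Minimax Regret

## 1 Introduction

A firm that opens a distribution center has little demand history for it, but it may have a long history from other centers. When the demands differ only in scale, that history reveals the shape of the new center's demand distribution. The firm must then decide how this knowledge should enter its ordering rule.

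Feng et al. (2026) study this question within the Operational Data Analytics (ODA) framework. Several of their solutions compute a *candidate solution* from the focal sample and multiply it by a constant learned from the related data. This design, called *constant boosting*, requires only a one-dimensional search and has little room to overfit. In their co-learning experiment with gamma demand, it performs about as well as the more flexible targeted boosting. Their Theorems 3 and 6 show that the learned constant converges to the best constant for the chosen candidate.

Once the constant is optimal, the design can be improved only through the candidate. The choice is wide, because any homogeneous function of the sample is allowed. For each particular shape there is even a perfect candidate, the parametric ODA solution for that shape. It is natural to hope that one well-designed candidate would be nearly perfect for all shapes after boosting.

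We show that no such candidate exists, and we identify the best guarantee that a candidate can give. Table 1 summarizes the results.

**Table 1: Worst-Case Relative Regret with $n$ Focal Observations**

| Use of the related data | Worst-case relative regret | Source |
|---|---|---|
| None | order $n^{-1/2}$ | Besbes and Mouchtaki (2023) |
| Boost the sample average | exactly $\max\{\frac{\tau}{1-\tau},\frac{1-\tau}{\tau}\}$ | Theorem 1 |
| Boost the best single candidate | $\frac{1+o(1)}{2\sqrt{\tau(1-\tau)n\ln n}}$ | Theorems 2 and 3 |
| Choose one of two candidates, then boost | $O(\ln n/n)$ and $\Omega(1/n)$ | Theorem 4 |

*Notes.* The critical ratio $\tau$ is fixed. In the last three rows, the related data reveal the shape exactly, and the worst case is over demands with a positive density and finite variance.

The lower bound comes from homogeneity. Suppose demand takes a low or a high value, and move probability gradually from one value to the other. The path ends at the shape where it began, so the boosting constant must return to its initial value. Along the way, the optimal order jumps from one value to the other. The candidate has to absorb this jump, and wherever it responds to the moving probability it also responds to sampling noise. The cheapest way to spread the response along the path produces the rate $(n\ln n)^{-1/2}$.

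The matching upper bound shows that no other demand distribution is asymptotically harder. The last result shows that one additional bit of transferred information, the choice between two candidates, removes the obstruction.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 treats the sample average. Section 5 establishes the limit for a single candidate, and Section 6 considers two candidates. Section 7 concludes. All proofs are in the Appendix.

## 2 Literature Review

Our study draws on work on operational statistics, on worst-case newsvendor analysis, and on statistical lower bounds.

### 2.1 Operational Statistics and Learning Across Systems

Deliberately biasing an estimated inventory decision goes back to Hayes (1969). Liyanage and Shanthikumar (2005) derive the optimal multiple of the sample average for exponential demand. Chu et al. (2008) solve the problem for any demand known up to scale. Feng and Shanthikumar (2023) develop the ODA framework and the boosting of nonparametric solutions.

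The closest work is Feng et al. (2026), who learn the boosting constant from related systems and prove optimality within the class generated by a given candidate. We evaluate those classes against the unrestricted optimum and optimize over the candidate.

Other ways of adjusting a data-driven solution include shrinkage across problems (Gupta and Kallus 2022), averaging of candidate policies (Cui et al. 2025), and perturbation of the empirical optimizer (Lam and Wang 2026). We are not aware of an earlier lower bound that covers every candidate after an optimal, distribution-dependent rescaling.

### 2.2 Worst-Case Analysis of the Newsvendor

Levi et al. (2007) give distribution-free relative guarantees for sample average approximation (SAA). Besbes and Mouchtaki (2023) find the exact minimax relative regret without side information. They show that it has order $n^{-1/2}$ and that Bernoulli demands are the hardest. Chen and Ma (2024) describe the rates between $n^{-1/2}$ and $n^{-1}$ that arise under local conditions on the distribution.

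We take the performance measure, its integral representation, and the idea of using two-point demands from this literature. Its lower bounds do not apply here. They rely on uncertainty about the shape of the distribution, and our boosting constant may depend on the exact shape.

### 2.3 Statistical Tools

Our lower bound chains together two-point comparisons in the manner of Le Cam (see Tsybakov 2009). Its main comparisons weight the two hypotheses unequally, an idea related to the constrained risk inequality of Brown and Low (1996). Smoothing a sample quantile over neighboring order statistics is classical (Harrell and Davis 1982). The new ingredients are the closed chain of shapes and the weighting and pairing of order statistics that match it.

## 3 The Problem

A newsvendor buys $y\ge0$ units at cost $c>0$ and sells at price $p>c$. The critical ratio $\tau=1-c/p$ is fixed throughout. For a demand $X$ with distribution $F$, the expected profit is $(p-c)\mathsf E[X]-p\,C_F(y)$, where
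$$C_F(y)=\mathsf E\big[\tau(X-y)^++(1-\tau)(y-X)^+\big]$$
is the mismatch cost. Let $Q_F(u)=\inf\{x:F(x)\ge u\}$. The optimal order is $q_F=Q_F(\tau)$. For any nonnegative demand with a finite mean, the optimal cost and the regret of ordering $y$ are
$$C_F^*=\int_0^\infty\min\{(1-\tau)F(x),\ \tau(1-F(x))\}\,\mathrm dx,\tag{1}$$
$$\rho_F(y)=C_F(y)-C_F^*=\int_{q_F}^y(F(x)-\tau)\,\mathrm dx.\tag{2}$$
The function $\rho_F$ is convex and 1-Lipschitz. We use the demand model of Feng et al. (2026).

**Assumption 1 (Demand)** *The demand is $X=\theta Z$, where $\theta>0$ is unknown. The variable $Z$ has mean one, finite variance, and a positive density on $(0,\infty)$.*

Let $\mathcal F$ be the set of demand distributions satisfying Assumption 1. We call the law of $Z$ the *shape*. Related systems have the same shape as the focal system and their own scales. The focal data $\boldsymbol X=(X_1,\dots,X_n)$ are i.i.d. from $F$, with empirical distribution $F_n$ and average $\hat\mu$.

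### 3.1 Benchmark: The Homogeneous Class

Let $\mathcal H^n$ be the class of measurable, permutation-invariant functions $T:(0,\infty)^n\to[0,\infty)$ such that $T(\alpha\boldsymbol x)=\alpha T(\boldsymbol x)$ for all $\alpha>0$. The relative regret of $T$ is
$$R(T,F)=\frac{\mathsf E[\rho_F(T(\boldsymbol X))]}{C_F^*}.$$
It depends on $F$ only through the shape. The parametric ODA solution is the best member of $\mathcal H^n$ for a known shape. Its relative regret is $R_{\mathrm H}(F)=\inf_{T\in\mathcal H^n}R(T,F)$.

### 3.2 Learning Through a Boosting Constant

Given a candidate $T\in\mathcal H^n$, constant boosting orders $\gamma T(\boldsymbol X)$. Its best possible performance is
$$R_{\mathrm{CB}}(T,F)=\inf_{\gamma\ge0}R(\gamma T,F).$$
A constant learned from independent related data cannot do better, as one sees by conditioning on those data. The same quantity bounds the performance of the limiting co-learning solution in Theorem 6 of Feng et al. (2026), with $n-1$ in place of $n$.

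We study the best guarantee available from $J$ candidates fixed in advance:
$$\mathcal R_n(J)=\inf_{T_1,\dots,T_J\in\mathcal H^n}\ \sup_{F\in\mathcal F}\ \min_{j\le J}R_{\mathrm{CB}}(T_j,F).$$
The candidates may depend on $n$ and $\tau$. The choice among them and the constant may also depend on the shape. Constant boosting is the case $J=1$.

## 4 Transfer Learning and the Scaled Class

The transfer-learning solutions of Feng et al. (2026, Equation (15)) are multiples of the sample average. So are their cross-learned scaled statistics. Both are subject to the following limit.

**Theorem 1 (Worst Case of the Scaled Class)** *For every $n\ge1$,*
$$\sup_{F\in\mathcal F}R_{\mathrm{CB}}(\hat\mu,F)=\max\Big\{\frac{\tau}{1-\tau},\frac{1-\tau}{\tau}\Big\}.$$

Ordering one past observation gives the same guarantee. At a critical ratio of 0.9, the optimally boosted average can incur nearly ten times the optimal mismatch cost, whatever the two sample sizes. The hard demands are almost constant, with rare deviations. The average reacts to each deviation, and any multiplier that offsets this reaction spoils the order on the remaining samples.

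## 5 Constant Boosting from the Best Candidate

A better candidate is easy to find, since SAA has regret $O(n^{-1/2})$ without boosting. We now optimize over all candidates. Define
$$r_n=\frac{1}{2\sqrt{\tau(1-\tau)\,n\ln n}}.$$
Both bounds use the notation
$$\sigma=\sqrt{\frac{\tau(1-\tau)}{n}},\qquad \delta=\frac{\ln n}{\sqrt n},\qquad \eta=\frac1{\ln n},\qquad z(d)=\sqrt{2\ln(1/d)},\qquad L=z(\delta)-z(\eta).$$
Since $L=(1+o(1))\sqrt{\ln n}$, we have
$$\frac{\sigma}{2L}=(1+o(1))\,\tau(1-\tau)\,r_n.\tag{3}$$

### 5.1 A Lower Bound for Every Candidate

**Theorem 2 (Limit of Constant Boosting)** *Fix $w\in(1,2]$ and $\epsilon\in(0,1)$. For all sufficiently large $n$ and every $T\in\mathcal H^n$, there is an $F\in\mathcal F$ such that*
$$\inf_{\gamma\ge0}\mathsf E[\rho_F(\gamma T(\boldsymbol X))]\ge(1-\epsilon)\,\tau(1-\tau)\,r_n\ln w
\quad\text{and}\quad C_F^*\le(1+\epsilon)\,\tau(1-\tau)(w-1).$$
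*This $F$ is a mixture of at most two lognormal distributions, with means $1$ and $w$. Consequently, $\mathcal R_n(1)\ge(1-o(1))\,r_n$.*

The hard demands need no heavy tails. The bound also does not rely on a small denominator $C_F^*$: with $w=2$, the profit lost per unit of mean demand is at least of order $(n\ln n)^{-1/2}$.

An informal calculation explains the rate. Let the low value have probability $\tau+d$, with $d>0$ small. Ordering above the low value then costs $d$ per unit, while ordering below it costs $\tau$ per unit. A noisy order should therefore be centered about $z(d)$ standard deviations above the low value.

If $\ln T$ has slope $\beta(d)$ in the observed frequency, the resulting regret is about $\sigma\beta(d)\,d\,z(d)$. Keeping it below $M$ on both sides of $\tau$ limits the total change in $\ln T$ to about
$$2\int_\delta^\eta\frac{M}{\sigma\,t\,z(t)}\,\mathrm dt=\frac{2ML}{\sigma}.$$
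Homogeneity forces this change to equal $\ln w$.

### 5.2 An Optimal Candidate and Its Cross-Learned Constant

The calculation suggests giving the quantile at level $\tau\pm d$ a weight proportional to $1/(d\,z(d))$. For large $n$ and $v\in[0,1]$, define
$$d(v)=\exp\big(-\tfrac12(z(\delta)-vL)^2\big),$$
which increases from $\delta$ to $\eta$. We pair each lower sample quantile with an upper one:
$$A(v)=Q_{F_n}\big(\tau-d(1-v)\big),\qquad B(v)=Q_{F_n}\big(\tau+d(v)\big).$$
The candidate is $T^*(\boldsymbol X)=\exp\Lambda(A,B)$, where
$$\Lambda(A,B)=\int_0^1h(A(v),B(v))\,\mathrm dv,\qquad h(x,x')=\ln x'+\frac12\Big(\frac{x}{x'}-1\Big).$$
It belongs to $\mathcal H^n$. The integral is a finite weighted sum over pairs of order statistics.

The pairing is used because a multiplier above one magnifies the candidate's noise. The function $h$ keeps this effect within the allowance set by Theorem 2.

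The boosting constant is also explicit. Let $\bar\Delta$ denote the point of $[\delta,\eta]$ nearest to a real number $\Delta$, and define the safety margin
$$m(\Delta)=\lambda\sigma z(\bar\Delta),\qquad \lambda=1+1/z(\eta).$$
For large $n$, the map $\Delta\mapsto\Delta+m(\Delta)$ is strictly increasing. Let $d^0(v)$ be the value of $\Delta$ that it sends to $d(v)$. With $G$ the empirical distribution of the related sample, set
$$A^0(v)=Q_G\big(\tau-d^0(1-v)\big),\qquad B^0(v)=Q_G\big(\tau+d^0(v)\big),\qquad \hat\gamma=\frac{Q_G(\tau)}{\exp\Lambda(A^0,B^0)}.$$

**Theorem 3 (Optimality of the Paired Candidate)** *Suppose the related sample has $N$ i.i.d. observations, has the same shape as the focal sample, and is independent of it. If $n\to\infty$ and $N/(n\ln n)\to\infty$, then*
$$\sup_{F\in\mathcal F}\frac{\mathsf E[\rho_F(\hat\gamma\,T^*(\boldsymbol X))]}{C_F^*}\le(1+o(1))\,r_n.$$
*Together with Theorem 2, this gives $\mathcal R_n(1)=(1+o(1))\,r_n$.*

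The worst-case value of related data thus saturates. Once $N\gg n\ln n$, further observations cannot improve even the leading constant. The order $n\ln n$ is also necessary, because every procedure has worst-case relative regret $\Omega((n+N)^{-1/2})$; see the end of Appendix A.3.

## 6 Boosting with Two Candidates

One might attribute the limit in Section 5 to the unknown scale, which related data cannot reveal. The next theorem shows that the cause is the commitment to one candidate. Let $\zeta=(1-\tau)/3$, and consider SAA and a trimmed average:
$$T_1=Q_{F_n}(\tau),\qquad T_2=\frac1\zeta\int_{\tau+\zeta}^{\tau+2\zeta}Q_{F_n}(u)\,\mathrm du.$$

**Theorem 4 (Two Candidates)** *There is a constant $K$, depending only on $\tau$, such that for all sufficiently large $n$ and all $F\in\mathcal F$,*
$$\min\{R(T_1,F),\ R_{\mathrm{CB}}(T_2,F)\}\le\frac{K\ln n}{n}.$$
*For these $n$ and every $J\ge2$,*
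$$\frac{\ln(1/(1-\tau))}{2(n+1)}\le\sup_{F\in\mathcal F}R_{\mathrm H}(F)\le\mathcal R_n(J)\le\frac{K\ln n}{n}.$$

The two candidates cover complementary cases. If the cost is nearly flat only on a short interval, SAA locates that interval well. If the interval is long, it has room for the fluctuations of the boosted trimmed average.

Since $\ln n/n=o(r_n)$, Theorems 2–4 also determine the gap between constant boosting and the benchmark of Feng et al. (2026).

**Corollary 1 (Gap to the Parametric ODA Solution)** *As $n\to\infty$,*
$$\inf_{T\in\mathcal H^n}\ \sup_{F\in\mathcal F}\ \big[R_{\mathrm{CB}}(T,F)-R_{\mathrm H}(F)\big]=(1+o(1))\,r_n.$$

## 7 Concluding Remarks

We have determined the worst-case limit of constant boosting for the newsvendor, including its leading constant. Replacing the sample average by a better candidate is valuable. Beyond the stand-alone rate, however, no candidate gains more than a factor of order $\sqrt{\ln n}$. A much larger gain is available when the related data also select the candidate.

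The hard distributions depend on $n$ and have sharp peaks. Our results are therefore compatible with the good performance that Feng et al. (2026) report for gamma demand. Theorem 1 holds at every sample size. The error terms in Theorems 2 and 3 vanish slowly, so $r_n$ is not a numerical prediction for five or ten observations. We leave open whether a fixed number of candidates can remove the logarithm in Theorem 4.

## Appendix: Proofs

Throughout, $K$ denotes constants that depend only on $\tau$. All $o(1)$ terms are uniform in the candidate and the distribution. We write $|\cdot|$ for the Lebesgue measure of a set and $t^-=\max\{-t,0\}$.

### A.1 Preliminaries

We use three standard inequalities for the empirical distribution $F_k$ of $k$ observations. At a fixed $x$, a deviation of $F_k(x)-F(x)$ by at least $t$ in a given direction has probability at most $e^{-2kt^2}$ (Hoeffding). It also has probability at most
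$$\exp\Big(-\frac{kt^2}{2[F(x)(1-F(x))+t/3]}\Big)\qquad\text{(Bernstein)}.$$
Finally, $\Pr\{\|F_k-F\|_\infty>t\}\le2e^{-2kt^2}$ (Massart 1990), which implies $\mathsf E\|F_k-F\|_\infty\le2/\sqrt k$.

Equation (1) gives
$$\int_0^\infty\min\{F,1-F\}\,\mathrm dx\le\frac{C_F^*}{\min\{\tau,1-\tau\}}.\tag{4}$$

**Lemma 1** *For $r\in(0,1]$, $\ \mathsf E\,\big|\{x:|F_k(x)-F(x)|\ge r\}\big|\le Kr^{-1}e^{-2kr^2}C_F^*$.*

*Proof.* Fix $x$, let $f=\min\{F(x),1-F(x)\}$, and let $S\sim\mathrm{Bin}(k,f)$. Then $|F_k(x)-F(x)|$ has the law of $|S/k-f|$. With $S'\sim\mathrm{Bin}(k-1,f)$,
$$\Pr\{S\ge k(f+r)\}\le\frac{\mathsf E[S\,\mathbb I_{\{S\ge k(f+r)\}}]}{kr}=\frac fr\Pr\{S'\ge k(f+r)-1\}\le\frac fr\,e^{4-2kr^2}.$$
The last step is trivial if $kr\le1$. Otherwise it follows from Hoeffding's inequality and $(kr-1)^2/k\ge kr^2-2$.

The probability $\Pr\{S\le k(f-r)\}$ is zero if $f<r$, and is at most $(f/r)e^{-2kr^2}$ otherwise. Integrate over $x$ and use (4). ∎

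*Smoothing.* Let $Y$ have a finitely supported law $F^0$ on $(0,2]$. Let $\omega$ be an independent, nondegenerate lognormal variable with mean one. The law $F$ of $Y\omega$ belongs to $\mathcal F$. The mismatch cost is 1-Lipschitz in the demand, so $\varsigma=2\mathsf E|\omega-1|$ satisfies
$$|C_F^*-C_{F^0}^*|\le\varsigma,\qquad\|\rho_F-\rho_{F^0}\|_\infty\le2\varsigma.\tag{5}$$
We can make $\varsigma$ arbitrarily small.

### A.2 Proof of Theorem 1

Take $\gamma=1$, and let $X'$ be an independent copy of $X_1$. By convexity and symmetry,
$$\mathsf E[C_F(\hat\mu)]\le\mathsf E[C_F(X_1)]=\tfrac12\mathsf E|X_1-X'|=\int_0^\infty F(1-F)\,\mathrm dx.$$
By (4), the relative regret is at most $1/\min\{\tau,1-\tau\}-1$, which is the claimed value.

For the reverse inequality, let $F^0$ put mass $1-\epsilon$ at $1$ and mass $\epsilon$ at $w\in\{1/2,2\}$. Take $\epsilon$ small enough that $\pi=\min\{\tau,1-\tau\}-\epsilon$ satisfies $(1-n\epsilon)\pi\ge2n\epsilon$ and $\pi>0$. The optimal order is $1$, and $\rho_{F^0}(y)\ge\pi|y-1|$.

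Let $\bar Y\le2$ be the average of $n$ draws from $F^0$. It equals $1$ with probability at least $1-n\epsilon$. Therefore, for every $\gamma$,
$$\mathsf E[\rho_{F^0}(\gamma\bar Y)]-\mathsf E[\rho_{F^0}(\bar Y)]\ge\big((1-n\epsilon)\pi-2n\epsilon\big)|\gamma-1|\ge0.$$
Since $\rho_{F^0}$ is linear between $1$ and $w$,
$$\frac{\mathsf E[\rho_{F^0}(\bar Y)]}{C_{F^0}^*}=\begin{cases}(1-\tau-\epsilon)/\tau,&w=2,\\ (\tau-\epsilon)/(1-\tau),&w=1/2.\end{cases}$$

Now smooth $F^0$. The smoothed sample average has conditional mean $\bar Y$. Jensen's inequality and (5) give $\mathsf E[\rho_F(\gamma\hat\mu)]\ge\mathsf E[\rho_{F^0}(\bar Y)]-2\varsigma$ for every $\gamma$. Let $\varsigma\to0$ and then $\epsilon\to0$. ∎

### A.3 Proof of Theorem 2

**Step 1: A closed path of shapes.** For $u\in[0,1]$, let $F^0_{(u)}$ put mass $u$ at $1$ and mass $1-u$ at $w$. Write $\rho_u$ for its regret function and $P_u$ for its $n$-fold product law. Let $F_{(u)}$ be its smoothed version, using the same law of $\omega$ for all $u$, with $\varsigma\le1/n$. By (1) and (5),
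$$C^*_{F_{(u)}}\le\tau(1-\tau)(w-1)+1/n.$$
This gives the required bound on the optimal cost.

Let $\mathsf E_u$ denote expectation for a sample from $F_{(u)}$. Suppose that $M\le\sigma/L$ and that for every $u$ some $\gamma_u$ satisfies
$$\mathsf E_u[\rho_{F_{(u)}}(\gamma_uT)]\le M-2/n.\tag{6}$$
We will show that
$$\ln w\le(1+o(1))\frac{2ML}{(1-\epsilon)\sigma}.\tag{7}$$

The law $F_{(0)}$ is $F_{(1)}$ scaled by $w>1$. By homogeneity, $\gamma_0$ also satisfies (6) at $u=1$, so we take $\gamma_1=\gamma_0$. By (5), $\mathsf E_u[\rho_u(\gamma_uT)]\le M$. Since $\rho_u(0)\ge\tau>M$ for large $n$, every $\gamma_u$ is positive. Define
$$(t_u,\alpha_u,\beta_u)=\begin{cases}(w/\gamma_u,\ \tau-u,\ 1-\tau),&u<\tau,\\ (1/\gamma_u,\ \tau,\ u-\tau),&u>\tau.\end{cases}$$
Thus $t_u$ is the value of $T$ at which the boosted order is optimal for $F^0_{(u)}$, and
$$t_0/t_1=w.\tag{8}$$
The slopes in (2) give
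$$\alpha_u\,\mathsf E_u(1-T/t_u)^++\beta_u\,\mathsf E_u(T/t_u-1)^+\le M.\tag{9}$$

**Step 2: Comparing two shapes.** Let $u<u'$, both different from $\tau$. For every value of $T$,
$$(1-T/t_u)^++(T/t_{u'}-1)^+\ge1-t_{u'}/t_u.$$
This is trivial if $t_{u'}\ge t_u$. Otherwise it follows from $(T/t_{u'}-1)^+\ge(T-t_{u'})/t_u$.

Given the unsmoothed sample $\boldsymbol y\in\{1,w\}^n$, the law of $T$ does not depend on $u$. Take conditional expectations, multiply by $\min\{kP_u(\boldsymbol y),k'P_{u'}(\boldsymbol y)\}$ for weights $k,k'>0$, and sum over $\boldsymbol y$. By (9),
$$\Pi\,\Big(1-\frac{t_{u'}}{t_u}\Big)\le M\Big(\frac{k}{\alpha_u}+\frac{k'}{\beta_{u'}}\Big),\qquad \Pi=\sum_{\boldsymbol y}\min\{kP_u(\boldsymbol y),k'P_{u'}(\boldsymbol y)\}.\tag{10}$$

**Step 3: Short links.** Let $\varphi(u)=\arcsin\sqrt u$. Call $(u,u')$ a *short link* if $\varphi(u')-\varphi(u)\le n^{-1/2}$ and $\Delta:=\min\{|u-\tau|,|u'-\tau|\}\ge\sigma/2$.

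Take $k=k'=1$. The Cauchy–Schwarz inequality gives
$$\Pi\ge\frac12\Big(\sum_{\boldsymbol y}\sqrt{P_u(\boldsymbol y)P_{u'}(\boldsymbol y)}\Big)^2=\frac12\cos^{2n}\big(\varphi(u')-\varphi(u)\big)\ge\frac18.$$
Also $\alpha_u,\beta_{u'}\ge\tau(1-\tau)\Delta$, and $M/\Delta\le2/L\to0$. Hence (10) yields
$$\ln(t_u/t_{u'})\le KM/\Delta.\tag{11}$$

**Step 4: Long links.** A *long link* joins two points on the same side of $\tau$. The inner point is at distance $d\in[\delta,\eta]$ from $\tau$, and the outer point is at distance $d+(1-\epsilon)\sigma z(d)$.

In (10), give the outer point weight $1$ and the inner point weight $d^{\epsilon-1}=\exp((1-\epsilon)z(d)^2/2)$. Then
$$\Pi\ge P_{\rm out}\Big\{\ln\frac{P_{\rm out}}{P_{\rm in}}\le\frac{(1-\epsilon)z(d)^2}{2}\Big\}.$$
Both Bernoulli parameters tend to $\tau$. A Taylor expansion shows that, under $P_{\rm out}$, the log-likelihood ratio has mean $(1+o(1))(1-\epsilon)^2z(d)^2/2$ and variance $(1+o(1))(1-\epsilon)^2z(d)^2$. Since $z(d)\ge z(\eta)\to\infty$, Chebyshev's inequality gives $\Pi\ge1-o(1)$, uniformly in $d$.

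The denominator attached to the inner point in (10) is $\tau$ or $1-\tau$. The one attached to the outer point is at least $d$. Because $d^\epsilon\le\eta^\epsilon\to0$ and $M/d\to0$,
$$\ln(t_u/t_{u'})\le(1+o(1))\,M/d.\tag{12}$$

**Step 5: Summing along the path.** Join $\tau-\sigma/2$ to $\tau+\sigma/2$ by a short link. On each side of $\tau$, continue outward in three stages.

1. Use short links of length $\sigma$ until the distance from $\tau$ first reaches a value $d_0\ge\delta$. Including the central link, the sum of $1/\Delta$ is at most $K\sigma^{-1}\ln(\delta/\sigma)$.

2. Use long links $d_{j+1}=d_j+(1-\epsilon)\sigma z(d_j)$ until the distance is at least $\eta$. Here $d_{j+1}/d_j\to1$ uniformly and $z'(d)=-1/(d\,z(d))$. Thus $z(d_j)-z(d_{j+1})=(1+o(1))(1-\epsilon)\sigma/d_j$. Telescoping gives
$$\sum_j\frac1{d_j}=\frac{(1+o(1))L}{(1-\epsilon)\sigma}.$$

3. Reach $0$ or $1$ by short links equally spaced in $\varphi$, with spacing between $n^{-1/2}/2$ and $n^{-1/2}$. On $[0,1]$ we have $|u-\tau|\le|\varphi(u)-\varphi(\tau)|\le K|u-\tau|$. The sum of $1/\Delta$ is therefore at most $K\sigma^{-1}\ln(1/\eta)$.

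Add (11) and (12) over all links. By (8), the left sides sum to $\ln w$. The short links contribute $O(M\sigma^{-1}\ln\ln n)=o(ML/\sigma)$. The long links on the two sides give (7).

For any $M\le\sigma/L$ that violates (7), condition (6) must fail at some $u$. Hence some $F_{(u)}$ satisfies
$$\inf_\gamma\mathsf E_u[\rho_{F_{(u)}}(\gamma T)]\ge(1-o(1))(1-\epsilon)\frac{\sigma\ln w}{2L}-\frac2n.$$
Apply this with $\epsilon/2$ in place of $\epsilon$ and use (3) to obtain the first claim. Letting $\epsilon\downarrow0$ and $w\downarrow1$ gives $\liminf_n\mathcal R_n(1)/r_n\ge1$. ∎

*The related sample size.* To verify the remark after Theorem 3, give both systems the same scale. Take $w=2$ and $u,u'=\tau\mp\sigma'/2$, where $\sigma'=\sqrt{\tau(1-\tau)/(n+N)}$. As in Step 3, the laws of all $n+N$ observations have overlap $\Pi\ge1/8$. Also $\rho_u(y)+\rho_{u'}(y)\ge\sigma'/2$ for every order $y$. Every procedure therefore has expected regret at least $\sigma'/32-2\varsigma$ under one of the two smoothed laws. Their optimal costs are bounded, and $\varsigma$ is arbitrarily small.

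### A.4 Proof of Theorem 3

We first describe how $\Lambda$ responds to a change in its arguments.

**Lemma 2** *Let $0<a\le q\le b$. Let $A,A^0:(0,1)\to[a,q]$ and $B,B^0:(0,1)\to[q,b]$ be nondecreasing. Put $S=\Lambda(A,B)-\Lambda(A^0,B^0)$, $H=h(q,b)-h(a,q)$, and*
$$\nu(x)=\begin{cases}|\{A>x\}|-|\{A^0>x\}|,&a\le x<q,\\ |\{B>x\}|-|\{B^0>x\}|,&q\le x<b.\end{cases}$$
*For every $t\ge0$ and either choice of sign,*
$$\pm S\le tH+\int_a^b\frac{(\pm\nu(x)-t)^+}{\max\{x,q\}}\,\mathrm dx.\tag{13}$$
*Moreover, for $0\le\kappa\le1/10$,*
$$\int_a^b\frac{\mathrm dx}{\max\{x,q\}}\le2H\qquad\text{and}\qquad 2qHe^{\kappa H}\le e^{11\kappa}(b-a).\tag{14}$$

*Proof.* On $[a,q]\times[q,b]$, the partial derivatives of $h(x,x')$ lie in $[0,1/q]$ and $[0,1/x']$, respectively. Extend $A^0$ by $q$ and $B^0$ by $b$ on $[1,\infty)$. Set $A^t(v)=A^0(v+t)$ and $B^t(v)=B^0(v+t)$. Then
$$\Lambda(A^t,B^t)-\Lambda(A^0,B^0)=\Big(\int_1^{1+t}-\int_0^t\Big)h(A^0,B^0)\,\mathrm dv\le tH.$$
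The derivative bounds give
$$h(A,B)-h(A^t,B^t)\le\frac{(A-A^t)^+}{q}+(\ln B-\ln B^t)^+.$$
By Fubini's theorem, the right side integrates over $v\in(0,1)$ to
$$\int_a^q|\{A^t\le x<A\}|\,\frac{\mathrm dx}q+\int_q^b|\{B^t\le x<B\}|\,\frac{\mathrm dx}x.$$
Each superlevel set is an interval ending at $1$. The shift lengthens it by $t$, up to a maximum length of one. Both measures in the display therefore equal $(\nu(x)-t)^+$. This proves (13) with the plus sign. Exchanging the two pairs gives the minus sign.

For (14), put $\ell=\ln(b/q)$, so that $2H=2\ell+e^{-\ell}-a/q$. The integral equals $\ell+1-a/q$, which is at most $2H$ because $\ell+e^{-\ell}\ge1$. The inequality $2\ell\le e^\ell-e^{-\ell}$ gives $2qH\le b-a$. If $\ell\le10$, then $H\le11$ and the second claim follows. If $\ell>10$, then
$$2He^{\kappa H}\le(2\ell+1)e^{(\ell+1)/10}\le e^\ell-1\le(b-a)/q.\qquad∎$$

We now prove the theorem. Let $r=\sqrt{\ln n/n}$ and $r'=\sqrt{\ln n/N}$. Then $r=o(\delta)$ and $r'=o(\sigma)$. For large $n$ we have $m\le r$, and the Lipschitz constant of $m$ is at most $\lambda\sigma/(\delta z(\eta))<1$. Thus $d^0$ is well defined and increasing, with values in $(0,\eta]$.

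**Step 1: A typical event.** The constant $\hat\gamma$ is unchanged when the related sample is rescaled. We may therefore assume that both samples come from $F$. Define
$$D=\|F_n-F\|_\infty,\qquad D'=\|G-F\|_\infty,\qquad\mathcal E=\{D\le r,\ D'\le r'\}.$$
Then $\Pr(\mathcal E^c)\le4n^{-2}$.

Set $q=Q_G(\tau)$, $a=Q_G(\tau-2\eta)$ and $b=Q_G(\tau+2\eta)$. On $\mathcal E$ we have $\|F_n-G\|_\infty\le2r\le\delta$. The functions $A,B,A^0,B^0$ of Section 5.2 then satisfy the conditions of Lemma 2, and the order placed is $y=\hat\gamma T^*=qe^S$.

For $x\in[a,b)$, let $s(x)=1$ if $x\ge q$ and $s(x)=-1$ otherwise. Put
$$\Delta(x)=s(x)(G(x)-\tau)\in[0,2\eta],\qquad\xi(x)=s(x)(F_n(x)-G(x)).$$
Let $g(t)=(z(\delta)-z(\bar t))/L$. This is the inverse of $d(\cdot)$, extended by constants.

We use the equivalence $Q_F(u)>x\iff F(x)<u$. For $x\ge q$, it gives $|\{B>x\}|=1-g(\Delta+\xi)$. For $x<q$, it gives $|\{A>x\}|=g(\Delta+\xi)$. The same formulas hold for $B^0$ and $A^0$ with $m=m(\Delta)$ in place of $\xi$. Hence
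$$s\nu=g(\Delta+m)-g(\Delta+\xi).\tag{15}$$

**Step 2: Bounds on $\nu$.** On $\mathcal E$, both arguments in (15) lie in $[\Delta-2r,\Delta+2r]$. The derivative $g'(t)$ equals $1/(Lt\,z(t))$ on $(\delta,\eta)$ and vanishes outside $[\delta,\eta]$. If these two intervals are disjoint, then $\nu=0$. Otherwise, $r=o(\delta)$ implies $\Delta=(1+o(1))\bar\Delta$, and $g'\le(1+o(1))/(L\bar\Delta z(\bar\Delta))$ between the two arguments.

Consequently, uniformly in $x$,
$$|\nu|\le\kappa:=\frac1L,\qquad
\Delta|\nu|\le M:=\frac{1+o(1)}{L}\Big(\sigma+\frac{D+r'}{z(\eta)}\Big),\qquad
(s\nu)^-\le\frac{2(\xi-m)^+}{L\bar\Delta z(\bar\Delta)}.\tag{16}$$
The $o(1)$ term in $M$ is deterministic.

**Step 3: The regret under $G$.** Let $W=\int_a^b(s\nu)^-/\max\{x,q\}\,\mathrm dx$. We claim that, on $\mathcal E$,
$$\rho_G(y)\le\frac{qe^{\kappa H}(MH+W)}{1-\kappa}.\tag{17}$$
Equation (13) with $t=\kappa$ gives $|S|\le\kappa H$. Let $\pi=|G(y)-\tau|\le1$. By (2),
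$$\rho_G(y)\le\pi|y-q|\le\pi q|S|e^{\kappa H}.$$
We may assume $\pi>0$ and $S\ne0$. Apply (13) with the sign of $S$ and $t=M/\pi$. Split its integral into three regions.

- Beyond $y$, as seen from $q$, we have $\Delta\ge\pi$. Thus $|\nu|\le t$ and the integrand vanishes.
- Between $q$ and $y$, the integrand is at most $\kappa/x$. This region contributes at most $\kappa|S|$.
- On the other side of $q$, the sign $s$ is opposite to that of $S$. This region contributes at most $W$.

Hence $(1-\kappa)|S|\le MH/\pi+W$, which proves (17).

**Step 4: Taking expectations.** Condition on a related sample with $D'\le r'$. This fixes $a,b,q,H$ and $\Delta(\cdot)$. Since $\mathsf E[D]\le2/\sqrt n$ and $z(\eta)\to\infty$,
$$\mathsf E[M]=(1+o(1))\,\sigma/L.$$

For $x\in[a,b)$ we have $|F(x)-\tau|\le3\eta$. Both $\eta$ and $r'/m$ are $o(1/z(\eta))=o(\lambda-1)$. Bernstein's inequality therefore gives, for $m\le t\le2r$ and large $n$,
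$$\Pr\{\xi(x)\ge t\}\le\exp\Big(-\frac{(t-r')^2}{2\sigma^2(1+K\eta)}\Big)\le\exp\Big(-\frac{t^2}{2\lambda\sigma^2}\Big).$$
Since $\xi\le2r$ on $\mathcal E$, integration over $t$ yields
$$\mathsf E[(\xi-m)^+\mathbb I_{\mathcal E}]\le\frac{\lambda\sigma^2}{m}\exp\Big(-\frac{m^2}{2\lambda\sigma^2}\Big)=\frac{\sigma\bar\Delta^{\lambda}}{z(\bar\Delta)}\le\frac{\sigma\bar\Delta}{z(\bar\Delta)}.$$
By (16) and (14), $\mathsf E[W\mathbb I_{\mathcal E}]\le4\sigma H/(Lz(\eta)^2)=o(\sigma/L)\,H$. Combining this with (17) and (14), the conditional expectation satisfies
$$\mathsf E[\rho_G(y)\mathbb I_{\mathcal E}]\le(1+o(1))\frac{\sigma}{2L}(b-a).$$

Let $I=[Q_F(\tau-3\eta),Q_F(\tau+3\eta)]$. When $D'\le r'$, we have $[a,b]\subseteq I$. Equation (1) gives $C_F^*\ge(\tau(1-\tau)-3\eta)|I|$. Averaging over the related sample and using (3), we obtain
$$\mathsf E[\rho_G(y)\mathbb I_{\mathcal E}]\le(1+o(1))\,r_nC_F^*.\tag{18}$$

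**Step 5: Returning to $F$.** For $0<x\le x'$,
$$\max\{\ln x,\ \ln x'-\tfrac12\}\le h(x,x')\le\ln x'.$$
For every pair of samples, therefore, $T^*$ lies between $Q_{F_n}(\tau-\eta)$ and $Q_{F_n}(\tau+\eta)$. Likewise, $T^0=\exp\Lambda(A^0,B^0)$ lies in $[a,b]$, and $\hat\gamma\le e^{1/2}$. Define
$$V=|\{x:|F_n(x)-F(x)|\ge\eta\}|+|\{x:|G(x)-F(x)|\ge\eta\}|.$$
If one of $T^*,T^0,q$ lies outside $I$, every point strictly between it and $I$ is counted in $V$. So $T^*,T^0,q$ and $q_F$ lie in an interval of length at most $|I|+V$. Since $y-q=\hat\gamma(T^*-T^0)$,
$$\rho_F(y)\le|y-q_F|\le3(|I|+V).$$

Equation (2) also gives $\rho_F(y)\le\rho_G(y)+D'|y-q_F|$. Using this on $\mathcal E$ and the preceding bound on $\mathcal E^c$,
$$\mathsf E[\rho_F(y)]\le\mathsf E[\rho_G(y)\mathbb I_{\mathcal E}]+3|I|\big(\mathsf E[D']+4n^{-2}\big)+3\mathsf E[V].$$
Here $\mathsf E[D']\le2/\sqrt N=o(r_n)$. Lemma 1 gives $\mathsf E[V]\le K\eta^{-1}e^{-2n\eta^2}C_F^*=o(r_n)C_F^*$. With (18), this proves the first claim.

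Finally, $\hat\gamma$ is independent of $\boldsymbol X$, so $R_{\mathrm{CB}}(T^*,F)$ is at most the relative regret just bounded. Taking $N=n^2$ gives $\mathcal R_n(1)\le(1+o(1))r_n$. ∎

### A.5 Proofs of Theorem 4 and Corollary 1

Rescale the demand so that $C_F^*=1$. Let $r=\sqrt{\ln n/n}$, and take $n$ large enough that $r<\min\{\tau,\zeta/2\}$. Put $V=|\{x:|F_n(x)-F(x)|\ge r\}|$. By Lemma 1, $\mathsf E[V]\le Kn^{-3/2}$.

Let $a=Q_F(\tau-r)$ and $b=Q_F(\tau+r)$. Then $|F-\tau|\le r$ on $[a,b)$, and $|F-\tau|\ge r$ elsewhere.

*The first candidate.* Strictly between $q_F$ and $T_1$, the values $F(x)$ and $F_n(x)$ lie on opposite sides of $\tau$. Thus $|F_n-F|\ge|F-\tau|$ there, and (2) gives
$$\rho_F(T_1)\le r(b-a)+V.\tag{19}$$

*The second candidate.* Write $T_2=\int_0^\infty\chi(F_n(x))\,\mathrm dx$, where
$$\chi(t)=\zeta^{-1}\big|\{u\in[\tau+\zeta,\tau+2\zeta]:u>t\}\big|.$$
The population value $t_F=\int_0^\infty\chi(F(x))\,\mathrm dx$ satisfies $t_F\ge Q_F(\tau+\zeta)\ge b$.

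The function $\chi$ takes values in $[0,1]$, is $\zeta^{-1}$-Lipschitz, and is constant on each side of $[\tau+\zeta,\tau+2\zeta]$. Where $|F_n-F|<r$, the difference $|\chi(F_n)-\chi(F)|$ is therefore at most $r/\zeta$. It vanishes there unless $\tau\le F(x)\le1-\zeta/2$. By (1), the set of such $x$ has measure at most $2/(\tau\zeta)$. Hence
$$|T_2-t_F|\le K_0r+V,\qquad K_0=\frac{2}{\tau\zeta^2}.\tag{20}$$

*Choosing between them.* If $b-a\le2K_0r$, then (19) gives $\rho_F(T_1)\le2K_0r^2+V$.

Otherwise, choose a closed subinterval of $[a,b]$ that has length $2K_0r$ and contains $q_F$. On this interval, $\rho_F\le2K_0r^2$. Let $y_0$ be its midpoint, and set $\gamma=y_0/t_F\le1$. By (20), $\gamma T_2$ is within distance $V$ of the interval. Thus $\rho_F(\gamma T_2)\le2K_0r^2+V$.

Taking expectations proves the upper bounds. Every boosted candidate belongs to $\mathcal H^n$, so $\sup_FR_{\mathrm H}(F)\le\mathcal R_n(J)$.

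*The lower bound.* We use the example of Liyanage and Shanthikumar (2005). Let $F$ be exponential with mean one. Then $\hat\mu$ is independent of $\boldsymbol X/\hat\mu$. Conditioning on the latter shows that no member of $\mathcal H^n$ beats the best multiple of $\hat\mu$.

Put $\ell=\ln(1/(1-\tau))$. We have $C_F^*=(1-\tau)\ell$ and
$$\mathsf E[C_F(\gamma\hat\mu)]=(1+\gamma/n)^{-n}+(1-\tau)(\gamma-1).$$
The minimum over $\gamma$ is $(1-\tau)(n+1)(e^{\ell/(n+1)}-1)$. Since $e^t-1\ge t+t^2/2$ for $t\ge0$, it follows that $R_{\mathrm H}(F)\ge\ell/(2(n+1))$. This completes the proof of Theorem 4.

Corollary 1 follows from $\mathcal R_n(1)=(1+o(1))r_n$ and the uniform bound $0\le R_{\mathrm H}(F)\le K\ln n/n$. ∎
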